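# The approximability of the k-hurdle multicut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-**Hurdle Multicut** problem we buy edges of an undirected $n$-vertex graph so that every path joining a terminal pair contains at least $k$ bought edges. One pair can be handled exactly. For many pairs, a logarithmic ratio is known if a constant fraction of the hurdles may be missing. We study the price of the missing hurdles and prove the following.

1. The problem is equivalent to **Directed Multicut**, to its acyclic case, and to directed **Label Cut**. The reductions have polynomial size and preserve the ratio within a factor $1+\epsilon$.

2. For fixed $0\le a<1$, an algorithm allowed to lose $k^a$ hurdles can achieve ratio $O(k^{1-a}\log n)$. The exponent is optimal: ratio $k^{1-a-\epsilon}\,2^{\log^{1-\epsilon}n}$ is impossible unless $\mathcal{NP}$ has quasi-polynomial algorithms.

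3. With no hurdle lost, ratio $O(\sqrt n)$ is achievable. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $n^{o(1)}$, either for this problem or for **Directed Multicut**.

## 1 Introduction

One way to round a linear program is to express its optimum as a convex combination of integral solutions and select a good one. Burch, Krumke, Marathe, Phillips, and Sundberg developed this *decomposition* method for problems with several criteria [BKM+98]. As a main example they introduced the $k$-**Hurdle** problem: place hurdles, at most one per edge, so that every $s$-$t$ path meets $k$ of them. They gave an exact decomposition for it. They also showed how a union of logarithmically many solutions from one decomposition can serve many constraints, and they noted that cuts separating many pairs decompose with logarithmic loss. This paper asks what happens when many hurdles and many pairs are required together.

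We are given an undirected graph $G(V,E)$ on $n$ vertices, costs $c_e\ge0$, pairs $(s_i,t_i)$, and an integer $1\le k<n$. The $k$-**Hurdle Multicut** problem is the integer program

$$\text{(HM)}\quad\text{minimize}\quad\sum_{e\in E}c_ex_e\qquad\text{where}\quad\begin{cases}\sum_{e\in P}x_e\ge k&\forall i,\ \forall\ s_i\text{-}t_i\text{ paths }P\\ x_e\in\{0,1\}&\forall e\in E.\end{cases}$$

Its relaxation, with $0\le x_e\le1$, is solvable in polynomial time. We write LP for the value of the relaxation and OPT for that of (HM). All instances are assumed feasible.

For $F\subseteq E$, let $\mathrm{dist}_F(u,v)$ be the least number of edges of $F$ on a $u$-$v$ path. The set $F$ *loses $\Delta$ hurdles* if $\mathrm{dist}_F(s_i,t_i)\ge k-\Delta$ for all $i$. It has *ratio $\rho$* if $c(F)\le\rho\cdot\mathrm{OPT}$. An approximation loses no hurdles unless we say otherwise.

There is some reason to expect a logarithmic ratio. Each pair alone has an exact decomposition, solutions for different pairs combine by union, and the case $k=1$ has ratio $O(\log n)$ [GVY96]. Dean, Griffis, Parekh, and Whitley obtained ratio $O(\log n)$ while losing $\epsilon k$ hurdles, for any constant $\epsilon>0$ [DGPW11]. We show that recovering those hurdles makes this undirected problem as hard as multicut in directed graphs.

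### 1.1 Method overview

In **Directed Multicut** we delete a minimum-cost set of arcs from a digraph so that no $s_i$ can reach its $t_i$.

In **Label Cut** we are given a digraph $H$ with nodes $s$ and $t$. Each arc is unlabeled or carries one label from a set $\Lambda$, and label $\lambda$ costs $c_\lambda\ge0$. A *label cut* is a set $S\subseteq\Lambda$ such that every $s$-$t$ path has an arc with its label in $S$. We seek a cheapest one.

This includes finding a minimum satisfying assignment of a monotone formula. Represent each occurrence of a variable by an arc labeled with that variable, an OR by series composition, and an AND by parallel composition. The label cuts are then exactly the satisfying sets of variables.

An instance has *$T$ layers* if its nodes are partitioned into $V_0=\{s\},V_1,\ldots,V_T=\{t\}$, every arc goes from some $V_{\tau-1}$ to $V_\tau$ (it is *in layer $\tau$*), and every label occurs in exactly one layer. A *series of $J$ blocks* consists of $J$ layered instances with disjoint label sets, with the sink of each identified with the source of the next.

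The difficulty in reducing **Label Cut** to a problem about edges is that buying one label cuts many arcs. Routing all those arcs through one edge would let a path enter as one arc and leave as another. We overcome this in three steps.

1. We make the instance layered by letting the solution vary with time.
2. We give each label many copies. Each terminal pair gets its own version of $H$, in which different arcs use disjoint samples of the copies. To block these samples for many pairs, a solution must buy nearly all copies.
3. We place the versions along straight lines and join them to the shared edges by paths of free hurdles. The lengths of these paths depend convexly on the direction, so turning back or changing lines costs an extra hurdle.

### 1.2 Applications

The construction yields the equivalence of $k$-**Hurdle Multicut**, **Directed Multicut**, acyclic **Directed Multicut**, and **Label Cut** (Theorem 3).

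It can also keep $k$ close to the number of layers. This lets us determine the exponent in the tradeoff between cost and hurdles. Rounding the relaxation gives ratio $O(\frac{k}{\Delta+1}\log n)$ while losing $\Delta$ hurdles (Theorem 4). For $\Delta=k^a$, the exponent of $k$ cannot be lowered unless $\mathcal{NP}$ has quasi-polynomial algorithms (Theorem 7). With no complexity assumption, decompositions of (HM) must lose a factor $k^{1-\epsilon}$ on some graphs of size polynomial in $k$ (Theorem 6).

In terms of $n$, we give an $8\sqrt n$-approximation (Theorem 5). Under the Exponential Time Hypothesis (ETH), time $O(n^C)$ does not suffice for ratio $O(n^{c/\log C})$, where $c>0$ is absolute (Theorem 9). This lower bound also holds for **Directed Multicut**. Its exponent depends on the running time. We do not obtain one exponent that works against all polynomial-time algorithms.

### 1.3 Comparison to related work

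The closest work on hurdles is [DGPW11], which also gives constant ratios for trees and for the multiway version. Theorem 4 is essentially their multicut guarantee, with the dependence on the loss made explicit. We include its short proof to show what Theorem 7 matches.

The closest work in technique is that of Chuzhoy and Khanna [CK09]. For **Directed Multicut** they proved a polynomial integrality gap, and hardness within $2^{\Omega(\log^{1-\epsilon}n)}$ unless $\mathcal{NP}\subseteq\mathcal{ZPP}$. We borrow from them the use of repeated layers and of direction vectors that keep commodities apart. The underlying convexity argument goes back to Behrend [Beh46]. What is new here is a reduction that accepts an arbitrary **Label Cut** instance, loses only $1+\epsilon$, and controls the hurdle count in an undirected graph.

**Label Cut** was studied in [ZCTZ11], and minimum monotone satisfying assignment in [ABMP01, DS04]. The product in Section 3.3 is the usual self-improvement of monotone formulas. Its starting point is a partite version of hypergraph vertex cover, for which [GSS15] proves sharper bounds than we need. The formula in Section 3.4 is a monotone version of the list decoder of Sudan, Trevisan, and Vadhan [STV01]. Ratios $n^{o(1)}$ have been excluded for other problems under the stronger Gap-ETH; see [Man17].

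Theorem 5 adapts Gupta's charging argument for **Directed Multicut** [Gup03]. Smaller exponents are known for that problem (see, e.g., [AAC07]), but they do not transfer because our reductions enlarge the graph.

Section 2 presents the reductions and Section 3 gives the algorithms and lower bounds. The two longest proofs are in the appendices.

## 2 Multicut through label cut

### 2.1 Layers

**Theorem 1** *Given a **Label Cut** instance $H$ with $N$ nodes and an integer $T>N$, we can construct an instance $H'$ with $T$ layers, in time polynomial in $|H|$ and $T$, with the following properties. A label cut $S$ of $H$ gives one of $H'$ with cost $Tc(S)$. From a label cut $S'$ of $H'$ we can efficiently find one of $H$ with cost at most $c(S')/(T-N)$.*

**Proof.** Take nodes $(v,\tau)$ for $0\le\tau\le T$, with source $(s,0)$ and sink $(t,T)$. For $1\le\tau\le T$, add an unlabeled arc from $(v,\tau-1)$ to $(v,\tau)$ for every $v$. For each arc $(u,v)$ of $H$, also add an arc from $(u,\tau-1)$ to $(v,\tau)$. If $(u,v)$ has label $\lambda$, this arc has label $(\lambda,\tau)$, of cost $c_\lambda$. Nodes at times $0$ and $T$ other than the source and sink can be discarded.

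If $S$ is a label cut of $H$, then $S\times\{1,\ldots,T\}$ is one of $H'$.

Conversely, given $S'$, put $S_\tau=\{\lambda:(\lambda,\tau)\in S'\}$. Let $A_\tau$ be the set of $v$ for which $(v,\tau)$ is reachable from the source while avoiding $S'$, before any nodes are discarded. These sets are nested, contain $s$, and omit $t$. If $S_\tau$ is not a label cut of $H$, some $s$-$t$ path avoids it. That path leaves $A_{\tau-1}$, so $A_\tau\ne A_{\tau-1}$. Hence at least $T-N$ of the sets $S_\tau$ are label cuts, and we return the cheapest. ■

### 2.2 Hurdles

The next theorem is the main construction. Its proof is in Appendix A.

**Theorem 2** *Let $H$ be a series of $J$ blocks, with $T$ layers and $M$ arcs in all. Let $0<\eta<1$, let $d,R$ be positive integers with $R^d\ge16M^4/\eta^4$, and put*
$$k=4TdR^2+J.$$
*In time polynomial in $|H|$ and $(2kR)^d$ we can construct an integer $W$ and a $k$-**Hurdle Multicut** instance, each of whose edge costs is zero or the cost of a label, such that (a) and (b) hold.*

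*(a) Suppose $x:\Lambda\to[0,1]$ gives total weight at least $1$ to the labels of every source-sink path of every block. Then the relaxation of (HM) has a solution of cost $W\sum_\lambda c_\lambda x_\lambda$, which is integral if $x$ is.*

*(b) From any $F$ that loses $\Delta$ hurdles we can efficiently find $S\subseteq\Lambda$ such that every $s$-$t$ path of $H$ has at least $J-\Delta$ labels in $S$, and*
$$c(S)\le\frac{c(F)}{(1-\eta)^2W}.\tag{1}$$

*(c) If $J=1$, we can also construct an acyclic **Directed Multicut** instance, with its own integer $W$, in time polynomial in $|H|$ and $1/\eta$. Each label cut $S$ gives a multicut of cost $Wc(S)$, and from each multicut $F$ we can efficiently find a label cut satisfying (1).*

A small dimension $d$ keeps the graph small. A large one keeps $k$ close to $T$.

### 2.3 Equivalence

**Theorem 3** *Let $\mathcal A$ and $\mathcal B$ be any two of $k$-**Hurdle Multicut** (with $k$ in the input), **Directed Multicut**, acyclic **Directed Multicut**, and **Label Cut**. For every $\epsilon>0$ there is a polynomial-time reduction from $\mathcal A$ to $\mathcal B$ under which a solution of ratio $\rho$ for $\mathcal B$ yields one of ratio $(1+\epsilon)\rho$ for $\mathcal A$.*

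**Proof.** We reduce each problem to and from **Label Cut**.

For **Directed Multicut**, take one copy of the digraph for each pair and label every arc by its original. Add unlabeled arcs from $s$ to $s_i$ and from $t_i$ to $t$ in copy $i$. The label cuts are exactly the multicuts.

For $k$-**Hurdle Multicut**, take nodes $(i,v,j)$ with $0\le j<k$. For each orientation $(u,v)$ of each edge $e$, add an arc $(i,u,j)\to(i,v,j)$ labeled $e$. If $j<k-1$, also add an unlabeled arc $(i,u,j)\to(i,v,j+1)$. Finally add unlabeled arcs $s\to(i,s_i,0)$ and $(i,t_i,j)\to t$. Some $s$-$t$ path avoids the labels in $F$ exactly when $\mathrm{dist}_F(s_i,t_i)<k$ for some $i$.

In the other direction, start with a **Label Cut** instance with $N$ nodes and optimum $z$. Apply Theorem 1 with $T=\lceil N/\eta\rceil$, and then Theorem 2 with $J=d=1$ and the least permitted $R$. Both resulting instances have polynomial size and optimum at most $WTz$. A solution of ratio $\rho$ to either gives a label cut of the original instance with cost at most
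$$\frac{\rho WTz}{(1-\eta)^2W(T-N)}\le\frac{\rho z}{(1-\eta)^3}.$$
Choose $\eta$ with $(1-\eta)^{-3}\le1+\epsilon$. ■

## 3 Applications

### 3.1 Algorithms

**Theorem 4** *For any integer $0\le\Delta<k$, in polynomial time we can find a set that loses $\Delta$ hurdles and costs $O(\frac{k}{\Delta+1}\log n)\cdot\mathrm{LP}$.*

**Proof.** Treat an optimal fractional solution $x$ as edge lengths, and put $\delta=(\Delta+1)/k$. Then $x/\delta$ is a fractional multicut for all vertex pairs at distance at least $\delta$. By [GVY96], we can find a set $F$ of cost $O(\log n)\cdot\mathrm{LP}/\delta$ that separates all these pairs.

An $s_i$-$t_i$ path with $j$ edges of $F$ splits into $j+1$ pieces, each with its ends at distance less than $\delta$. Since $x\le1$, we get $k<j+(j+1)\delta$. If $j\le k-\Delta-1$, the right side is at most $k$, a contradiction. ■

For large $k$, the following bound is better when no hurdle may be lost. We prove it in Appendix B.

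**Theorem 5** *In polynomial time we can find a feasible solution to (HM) of cost at most $8\sqrt n\cdot\mathrm{LP}$.*

### 3.2 Decompositions

A $\rho$-approximate decomposition of $x$, in the sense of [BKM+98], is a convex combination of feasible integral solutions that is coordinatewise at most $\rho x$. For an optimal $x$ it can exist only if $\mathrm{OPT}\le\rho\cdot\mathrm{LP}$.

**Theorem 6** *For every $0<\epsilon<1$ there are instances with arbitrarily large $k$ and $n=k^{O(1/\epsilon)}$ for which $\mathrm{OPT}/\mathrm{LP}\ge k^{1-\epsilon}$.*

**Proof.** Let $T$ be even, and take nodes $(\tau,j)$ with $0\le\tau\le T$ and $0\le j\le\min(\tau,T/2)$. The arc $(\tau-1,j)\to(\tau,j)$ has label $\tau$, of unit cost. The arc $(\tau-1,j)\to(\tau,j+1)$, present for $j<T/2$, is unlabeled. Let $s=(0,0)$ and merge the nodes $(T,j)$ into $t$.

Every $s$-$t$ path has at least $T/2$ labels, so $x\equiv2/T$ meets the hypothesis of Theorem 2(a) at cost $2$. Any $T/2$ labels can be avoided, so every label cut costs more than $T/2$.

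Apply Theorem 2 with $J=1$, $\eta=1/4$, and $d=\lceil32/\epsilon\rceil$. Then $\mathrm{OPT}/\mathrm{LP}\ge T/8$. Since $M=O(T^2)$, we can take $R=O(T^{8/d})$, which gives $k=O(T^{1+\epsilon/2})$ and $n=k^{O(d)}$. Thus $k^{1-\epsilon}\le T/8$ for large $T$. ■

### 3.3 Cost versus lost hurdles

We now show that no other method improves the exponent in Theorem 4. We use the gap theorem of Dinur, Guruswami, Khot, and Regev [DGKR05] in the following form. For each fixed $h\ge4$, given an $h$-uniform hypergraph and a number $\theta$, it is $\mathcal{NP}$-hard to distinguish whether its minimum vertex cover has size at most $\theta$ or more than $(h-2)\theta$.

**Theorem 7** *Fix $0\le a<1$ and $0<\epsilon<1$. Unless $\mathcal{NP}$ has quasi-polynomial algorithms, no quasi-polynomial algorithm for $k$-**Hurdle Multicut** loses at most $k^a$ hurdles and has ratio*
$$k^{1-a-\epsilon}\,2^{\log^{1-\epsilon}n}.$$
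*This holds even when all costs are $0$ or $1$.*

The case $a=0$ includes algorithms that lose no hurdles.

**Proof.** By increasing $a$ slightly and decreasing $\epsilon$, we may assume both are rational. Put $\beta=\epsilon/6$, and fix $h$ so large that $(h-2)/2\ge(2h)^{1-\beta}$.

*A layered instance.* Given a hypergraph, we build an instance $H_0$ with $2h$ layers. For each hyperedge $e$ and each injection $\iota:e\to\{1,\ldots,2h\}$, take a new $s$-$t$ path of $2h$ arcs. For $v\in e$, its arc in layer $\iota(v)$ has the unit-cost label $(v,\iota(v))$. Its other arcs are unlabeled.

A vertex cover $U$ gives the label cut $U\times\{1,\ldots,2h\}$. Conversely, given a label cut $S$, let $U$ consist of the vertices with more than $h$ labels in $S$. If a hyperedge missed $U$, each of its vertices would have at least $h$ available layers. Choosing distinct layers greedily would give a path avoiding $S$. So $U$ is a cover, and $|S|\ge h|U|$.

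With $\theta_0=2h\theta$, the optimum of $H_0$ is therefore either at most $\theta_0$ or more than $(2h)^{1-\beta}\theta_0$. Let $N$ be the number of arcs of $H_0$, which we may assume is large.

*Powering.* Define the product of two layered unit-cost instances as follows. Replace each arc of the first with label $\lambda$ by a copy of the second, in which each label $\lambda'$ becomes $(\lambda,\lambda')$. Replace each unlabeled arc by an unlabeled path with as many layers as the second instance.

A set $S$ cuts the product exactly when the first instance is cut by those $\lambda$ for which $\{\lambda':(\lambda,\lambda')\in S\}$ cuts the second. Hence optima multiply, as do numbers of layers.

Let $H_1$ be the $j$th power of $H_0$, where $j=\lceil(\log N)^{2/\epsilon}\rceil$. It has $B=(2h)^j$ layers and at most $N^j$ arcs. With $\theta_1=\theta_0^j$, its optimum is either at most $\theta_1$ or more than $B^{1-\beta}\theta_1$.

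*Allowing for lost hurdles.* Form a block by adding to $H_1$ a *bypass*: a new $s$-$t$ path of $B$ arcs, one with a new label of cost zero and the rest unlabeled. Put
$$X=B^{1+4\beta},\qquad J=\left\lceil(2X^a)^{1/(1-a)}\right\rceil,$$
and let $H$ be a series of $J$ such blocks. Apply Theorem 2 with $\eta=1/4$, $R=\lceil B^\beta\rceil$, and the least permitted $d$.

We have $\log B=\Theta(j)$, $\log J=O(j)$, and $\log M=O(j\log N)$. Thus $d=O(\log N)$, and for large $N$,
$$B\le k=J(4BdR^2+1)\le JX.$$
The choice of $J$ gives $2X^a\le J^{1-a}\le4X^a$, so
$$k^a\le J/2\qquad\text{and}\qquad k^{1-a}\le4X.\tag{2}$$

The construction takes time $2^{O(j\log N)}$, which is quasi-polynomial. Also $\log n=O(j^{1+\epsilon/2})$, so $\log^{1-\epsilon}n=o(j)$. By (2), the ratio of the supposed algorithm is at most
$$4XB^{-\epsilon}2^{o(j)}=B^{1-2\beta+o(1)}.\tag{3}$$

*The gap.* If $H_1$ has optimum at most $\theta_1$, buy an optimal label cut and the bypass label in every block. Theorem 2(a) gives $\mathrm{OPT}\le WJ\theta_1$.

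Otherwise, let $F$ be any set that loses at most $k^a\le J/2$ hurdles, and take $S$ from Theorem 2(b). Using the bypass, a path can cross any block while meeting at most one label of $S$. It can cross while meeting none unless $S$ cuts that block's copy of $H_1$. So $S$ cuts at least $J/2$ copies, and (1) gives
$$c(F)\ge\frac9{16}\,W\cdot\frac J2\,B^{1-\beta}\theta_1>\frac14B^{1-\beta}\cdot WJ\theta_1.$$
By (3), the cost of the algorithm's output distinguishes the two cases. ■

### 3.4 Dependence on the size of the graph

We first construct a monotone formula with a large gap directly from the clique problem.

**Theorem 8** *Let $m\ge1$ and $K=2^m$, let $\Gamma$ be a graph with $q$ vertices and at least one edge, and let $p\ge\max(q,m+2,5)$ be prime. In time $p^{O(m)}$ we can construct a monotone formula $\Phi$ with the following property. If $\Gamma$ has a $K$-clique, then some set of $p^m$ variables satisfies $\Phi$. Otherwise every satisfying set has size at least*
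$$\frac1{4K}\sqrt{\frac{p-1}{m}}\cdot p^m.$$

**Proof.** Identify the vertices of $\Gamma$ with distinct elements of $\mathbb F_p$. There is a variable $[y,u]$ for each $y\in\mathbb F_p^m$ and $u\in\mathbb F_p$. Below, $z,z'$ range over $\{0,1\}^m$ and $y$ ranges over the other points of $\mathbb F_p^m$. Define
$$D_z(y,u,w)=\bigvee_f\ \bigwedge_{\zeta\in\mathbb F_p\setminus\{0\}}[\,z+\zeta(y-z),\,f(\zeta)\,],$$
where $f$ ranges over the univariate polynomials of degree at most $m$ with $f(0)=w$ and $f(1)=u$. Put
$$\Phi=\bigwedge_y\ \bigvee_u\ \bigwedge_{z\ne z'}\ \bigvee_{(w,w')\text{ adjacent}}D_z(y,u,w)\wedge D_{z'}(y,u,w').$$

Suppose the vertices $w_z$ form a clique. Let $P$ be the multilinear polynomial with $P(z)=w_z$ for all $z\in\{0,1\}^m$. Its restriction to any line has degree at most $m$, so the $p^m$ variables on the graph of $P$ satisfy $\Phi$.

Now suppose $\Gamma$ has no $K$-clique and $S$ satisfies $\Phi$. Call $y$ *$z$-ambiguous* if, for some $u$, two different values of $w$ make $D_z(y,u,w)$ true. Every $y$ is $z$-ambiguous for some $z$. Otherwise the value $u$ that satisfies its disjunction would determine a unique $w_z$ for each $z$, and these would form a clique. Hence we can fix a $z$ with at least $(p^m-K)/K\ge p^m/(2K)$ ambiguous points.

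The lines through $z$, with $z$ removed, partition the remaining points. Consider one that contains $A\ge1$ ambiguous points, and consider the polynomial functions of degree at most $m$ on it whose graphs lie in $S$. At each ambiguous point two distinct such functions agree. Any two agree in at most $m$ points, so there are at least $b=\lceil\sqrt{A/m}\rceil$ of them.

Since $m(b-1)\le\sqrt{Am}\le p-1$ and $A\le p-1$, the graphs of $b$ of these functions contain at least
$$b(p-1)-m\binom b2\ \ge\ \frac{b(p-1)}2\ \ge\ \frac A2\sqrt{\frac{p-1}m}$$
variables. Summing over the lines proves the bound. ■

We need two known facts. First, for every $\epsilon>0$ it is $\mathcal{NP}$-hard to approximate the minimum satisfying assignment of a monotone formula of size $N$ within $2^{\log^{1-\epsilon}N}$ [DS04].

Second, ETH implies that there are $\delta>0$ and $K_0$ such that, for each fixed $K\ge K_0$, no $O(q^{\delta K})$-time algorithm detects $K$-cliques in $q$-vertex graphs. This follows from the $2^{\Omega(N)}$ lower bound for 3-coloring $N$-vertex graphs [IPZ01]: divide the vertices into $K$ groups and join compatible colorings of different groups.

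**Theorem 9** *The following hold for $k$-**Hurdle Multicut** with costs in $\{0,1\}$, and for acyclic **Directed Multicut**.*

*(a) For every $0<\epsilon<1$, no polynomial-time algorithm has ratio $2^{\log^{1-\epsilon}n}$ unless $\mathcal P=\mathcal{NP}$.*

*(b) Under ETH, there is $c>0$ such that for every $C\ge2$, no algorithm with running time $O(n^C)$ has ratio $O(n^{c/\log C})$. In particular, no polynomial-time algorithm has ratio $n^{o(1)}$.*

**Proof.** Convert a formula to a unit-cost **Label Cut** instance and apply Theorem 3, losing a factor $2$. The hurdle instance has costs in $\{0,1\}$. The size grows polynomially, so (a) follows from [DS04] applied with $\epsilon/2$.

For (b), fix $m$, let $q$ be large, and use Theorem 8 with $q\le p\le2q$. For an absolute constant $c_0$, the multicut instance has $n\le q^{c_0m}$, and the reduction takes time at most $q^{c_0m}$.

Choose $m=O(\log C)$ so that $K=2^m\ge K_0$ and $c_0mC\le\delta K$. The reduction and the supposed algorithm together take time $O(q^{\delta K})$. For a small enough $c$, independent of $C$, the algorithm has ratio $O(q^{1/4})$. The gap in Theorem 8 is $\Omega(\sqrt q)$, so we can decide whether $\Gamma$ has a $K$-clique. This contradicts ETH. ■

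Zero costs are not essential in Theorems 7 and 9 if parallel edges are allowed. Suppose there are $Z$ edges of cost zero. Replace each edge of cost one by $Z$ parallel edges, and then give every edge unit cost. Our instances have $\mathrm{OPT}\ge1$, so the new optimum is at most $2Z\cdot\mathrm{OPT}$. Given a new solution $F'$, buy all the old zero-cost edges and every edge whose whole bundle lies in $F'$. This costs at most $|F'|/Z$ and loses no more hurdles than $F'$. The gaps therefore shrink by a factor of at most $2$.

## Appendix A: Replacing labels by edges

**Proof of Theorem 2.** Put $w=\lceil M/\eta^2\rceil$ and choose a prime $p$ with $Mw\le p\le2Mw$. Give the arcs $a$ of $H$ pairwise disjoint sets $Z_a\subseteq\mathbb F_p$, each of size $w$.

A *type* is an affine bijection $\sigma$ of $\mathbb F_p$. There are fewer than $p^2\le16M^4/\eta^4\le R^d$ types, so we can give them distinct *directions* $v_\sigma\in\{0,\ldots,R-1\}^d$. Put
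$$L=dR^2,\qquad Y=(\mathbb Z/2kR\,\mathbb Z)^d,\qquad W=p|Y|.$$
Note that $\|v_\sigma\|^2<L$ and $k=4TL+J$. A *line* is a pair $\ell=(\sigma,y)$ with $y\in Y$. We write $\ell(j)=y+jv_\sigma$.

*The graph.* The vertices named in the following list each have a *time* in $\{0,\ldots,2T\}$ and a *place* in $Y$.

- For each line $\ell$ and node $u\in V_\tau$, there is a vertex $(\ell,u)$ with time $2\tau$ and place $\ell(2\tau)$.
- For each label $\lambda$ of layer $\tau$, each $z\in\mathbb F_p$, and each $y\in Y$, there is an edge of cost $c_\lambda$, called the *gate* $(\lambda,z,y)$. Its ends are two new vertices, its *entrance* and *exit*. Both have time $2\tau-1$ and place $y$.
- Let $\ell$ have type $\sigma$, and let $a=(u,u')$ be an arc of layer $\tau$ with label $\lambda$. The *gates of $a$ on $\ell$* are $(\lambda,\sigma(z),\ell(2\tau-1))$ for $z\in Z_a$. For each of them, add a *connector* from $(\ell,u)$ to its entrance, and one from its exit to $(\ell,u')$.
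- If $a$ is unlabeled, instead create one new vertex with time $2\tau-1$ and place $\ell(2\tau-1)$. Add connectors from $(\ell,u)$ to it and from it to $(\ell,u')$.

A connector has the type $\sigma$ of its line. It is an undirected path of $L+\|v_\sigma\|^2$ new edges of cost zero. Traversing it forward advances the time by $1$ and the place by $v_\sigma$.

Each line $\ell$ has one terminal pair. The terminal $t_\ell$ is $(\ell,t)$. The terminal $s_\ell$ is attached to $(\ell,s)$ by a new *padding* path of $2T(L-\|v_\sigma\|^2)$ edges of cost zero. The construction meets the stated time bound.

We will use the following property.

$(*)$ *Suppose a path between vertices of even time traverses only connectors of one type $\sigma$, all forward. Then it follows a directed path of $H$, and it crosses a gate with label $\lambda$ for each arc labeled $\lambda$ on that path.*

Indeed, the place minus the time multiplied by $v_\sigma$ is constant along the path, so all its connectors belong to one line. The sets $Z_a$ are disjoint and $\sigma$ is injective, so a gate belongs to at most one arc on that line. The path must therefore leave each gate as the same arc by which it entered.

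*Part (a).* Give length $x_\lambda$ to every gate with label $\lambda$, and length $1$ to all other edges. This has the stated cost. Suppose some simple $s_\ell$-$t_\ell$ path $P$ has length less than $k$. Let $\sigma$ be the type of $\ell$, and put $v=v_\sigma$.

After its padding, $P$ consists of gates and fewer than $k$ whole connectors. Let the $i$th connector have direction $v_i$. Put $\chi_i=1$ if it is traversed forward and $\chi_i=-1$ otherwise. Then
$$\sum_i\chi_i=2T,\qquad\sum_i\chi_iv_i=2Tv.\tag{4}$$
The second equation holds at first only in $Y$. Its two sides differ by less than $2kR$ in each coordinate, so it also holds in $\mathbb Z^d$.

Define the *excess* of the $i$th connector as
$$\xi_i=L+\|v_i\|^2-\chi_i\left(L-\|v\|^2+2\langle v,v_i\rangle\right).$$
By (4), the subtracted terms sum to $2T(L+\|v\|^2)$. The padding and connectors of $P$ therefore have total length
$$4TL+\sum_i\xi_i.$$
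A forward connector has $\xi_i=\|v_i-v\|^2$. A backward connector has $\xi_i\ge2L-\|v\|^2\ge1$, since directions have nonnegative coordinates. So forward connectors of type $\sigma$ have excess zero, and all others have excess at least $1$.

Consider a block that runs from $V_\tau$ to $V_{\tau'}$. The path $P$ has a subpath from time $2\tau$ to time $2\tau'$ that stays within this range of times. If it contains a connector of positive excess, it contributes at least $1$ to $\sum_i\xi_i$. Otherwise, by $(*)$, it follows a source-sink path of the block, and its gates have total length at least $1$.

The subpaths for different blocks share no edges. Hence $P$ has length at least $4TL+J=k$, a contradiction.

*Part (b).* Call $(\lambda,y)$ *full* if $F$ contains more than $(1-\eta)p$ of the gates $(\lambda,z,y)$. For a line $\ell$, let $S_\ell$ contain a label $\lambda$ of layer $\tau$ exactly when $(\lambda,\ell(2\tau-1))$ is full.

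Choose $\ell$ uniformly at random. Its place at any fixed time is uniform and independent of its type. Thus
$$\mathrm E[c(S_\ell)]=\frac1{|Y|}\sum_{(\lambda,y)\text{ full}}c_\lambda\le\frac{c(F)}{(1-\eta)W}.\tag{5}$$

Say that an arc $a$ *spoils* $\ell$ if it has a label outside $S_\ell$ but all its gates on $\ell$ lie in $F$. Fix an arc $a$ of layer $\tau$ with label $\lambda$. Condition on $\ell(2\tau-1)=y$, where $(\lambda,y)$ is not full. Let $U$ count the $z\in Z_a$ for which the gate $(\lambda,\sigma(z),y)$ is outside $F$.

The type $\sigma$ is still uniform, so $\mathrm E[U]\ge\eta w$. A random type maps two distinct points to a uniformly random pair of distinct points. The indicators making up $U$ therefore have nonpositive covariances, and $\mathrm{Var}[U]\le\mathrm E[U]$. Chebyshev's inequality gives
$$\Pr[U=0]\le\frac1{\eta w}\le\frac\eta M.$$
So $\ell$ is spoiled with probability at most $\eta$. By (5), some unspoiled line has $c(S_\ell)\le c(F)/((1-\eta)^2W)$. We find one by enumeration and put $S=S_\ell$.

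Take an $s$-$t$ path of $H$ with $j$ labels in $S$. Follow it along $\ell$, choosing a gate outside $F$ for each label outside $S$. The resulting $s_\ell$-$t_\ell$ path has $4TL$ padding and connector edges, and at most $j$ gates in $F$. Hence $4TL+j\ge k-\Delta$, that is, $j\ge J-\Delta$.

*Part (c).* Repeat the construction with $d=2$ and $R=p^4$. Number the types by distinct integers $0\le b<p^2$, and use the directions $(b,b^2)$. Omit the padding, so that $s_\ell=(\ell,s)$. Direct each gate from entrance to exit. Make each connector a single forward arc that costs more than all the gates together. This digraph is acyclic and has polynomial size.

Every $s_\ell$-$t_\ell$ path uses exactly $2T$ connectors. If $\ell$ has direction $(b,b^2)$, then (4) reads $\sum_ib_i=2Tb$ and $\sum_ib_i^2=2Tb^2$. Thus $\sum_i(b_i-b)^2=0$, and $(*)$ applies. It follows that the gates with labels in a label cut $S$ form a multicut, of cost $Wc(S)$.

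In particular, the set of all gates is a multicut, so we may assume that a given multicut $F$ contains only gates. Choose $\ell$ and $S$ as in part (b). An $s$-$t$ path of $H$ avoiding $S$ would give an $s_\ell$-$t_\ell$ path avoiding $F$. Hence $S$ is a label cut. ■

## Appendix B: Rounding without losing hurdles

**Proof of Theorem 5.** Let $x$ be an optimal fractional solution, and put $\alpha=4\sqrt n$. First buy every edge with $x_e\ge1/\alpha$. This costs at most $\alpha\cdot\mathrm{LP}$.

We then run phases $D=k,k-1,\ldots,1$. At the start of phase $D$, every pair has at least $k-D$ hurdles, and the phase raises this bound by one. Let $F_0$ be the set bought before the phase.

Call a $u$-$v$ walk *live* if it crosses edges of $F_0$ exactly $\mathrm{dist}_{F_0}(u,v)$ times and avoids all edges bought so far in this phase. Call $u$ and $v$ *partners* if a live walk joins them. During a phase, a vertex can only lose partners.

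*One iteration.* Suppose some terminal pair $(s,t)$ has $\mathrm{dist}_{F_0}(s,t)=k-D$ and is joined by a live walk. Let $A$ be the digraph of all arcs traversed by live $s$-$t$ walks.

To compute $A$, put $h(v)=\mathrm{dist}_{F_0}(s,v)$. Keep an orientation $(u,v)$ of an edge $e$ not bought in this phase if $h(v)-h(u)$ equals $1$ for $e\in F_0$, or $0$ for $e\notin F_0$. Then retain the arcs that lie on $s$-$t$ walks in this digraph. Every directed walk in $A$ is live, because a walk from $u$ to $v$ crosses $F_0$ exactly $h(v)-h(u)\le\mathrm{dist}_{F_0}(u,v)$ times.

Give an arc of $A$ length $0$ if its edge $e$ is in $F_0$, and length $x_e/D$ otherwise. Every length is less than $1/(\alpha D)$. Let $g(v)$ be the distance from $s$ to $v$ in $A$. A simple $s$-$t$ path in $A$ has $k-D$ edges of $F_0$, each with $x_e\le1$, and has total $x$-weight at least $k$. Hence $g(t)\ge1$.

For $\theta\in[1/3,2/3]$, consider the arcs $(u,v)$ of $A$ with $g(u)\le\theta<g(v)$. Their edges lie outside $F_0$ and meet every live $s$-$t$ walk. Buy these edges for the cheapest choice of $\theta$. Averaging over $\theta$ bounds the cost by
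$$\frac3D\sum_{e\text{ underlying an arc of }A}c_ex_e.\tag{6}$$

We repeat until no such terminal pair remains. Each pair is treated at most once in the phase, and afterward every pair has at least $k-D+1$ hurdles.

*Charging.* We claim that in an iteration every vertex $u$ of $A$ loses at least $\alpha D/3$ partners.

Suppose first that $g(u)\le\theta$, and take a walk in $A$ from $u$ to $t$. Along it, $g$ rises from at most $2/3$ to at least $1$, increasing by less than $1/(\alpha D)$ at each step. So the walk visits at least $\alpha D/3$ distinct vertices $z$ with $g(z)>2/3$. Each is a partner of $u$ before the iteration.

Any live $u$-$z$ walk extends to a live $s$-$t$ walk, by adding walks of $A$ from $s$ to $u$ and from $z$ to $t$. It therefore lies in $A$ and crosses the threshold $\theta$. Hence $z$ is no longer a partner of $u$ after the iteration.

If $g(u)>\theta$, take a walk in $A$ from $s$ to $u$ instead. It visits at least $\alpha D/3$ distinct vertices $z$ with $g(z)\le1/3$, and the same argument applies to live $z$-$u$ walks. This proves the claim.

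Each vertex, and so each edge, therefore appears in $A$ at most $3n/(\alpha D)$ times during the phase. By (6), the phase costs at most $9n\cdot\mathrm{LP}/(\alpha D^2)$. The total cost is at most
$$\left(\alpha+\frac{9n}{\alpha}\sum_{D\ge1}\frac1{D^2}\right)\mathrm{LP}\le\left(\alpha+\frac{15n}\alpha\right)\mathrm{LP}\le8\sqrt n\cdot\mathrm{LP}.\qquad■$$
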